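\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{A Short Proof of Viscosity Consistency for Generative Actor-Critic Approximations in Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Golpashin, Puthumanaillam, Ornik, and Conway that uniform limits of viscosity-informed critics satisfy the Hamilton--Jacobi--Bellman inequalities on the sampled envelope tests. We express each inequality as the vanishing of a continuous nonnegative function, defined as a minimum over candidate contact points. Inserting the learned contact point into this minimum bounds its integral by the training errors, and the theorem follows. The conclusion is obtained on the whole support of the sampling law, rather than almost everywhere.
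\end{abstract}

\noindent\textbf{Key words.} Hamilton--Jacobi--Bellman equation, viscosity inequalities, Moreau envelopes, actor-critic methods

\smallskip
\noindent\textbf{MSC codes.} 49L25, 93E20

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
Exit-time control of an It\^o diffusion gives rise to a degenerate elliptic Hamilton--Jacobi--Bellman (HJB) equation, which the value function can in general be expected to solve only in the viscosity sense \cite{CIL,FS}. A small mean-square residual does not identify this solution, and networks trained on such a residual can converge to a different function \cite{ETO,Jim}. The Viscosity-Informed Generative Actor-Critic (V-GAC) method of Golpashin et al.~\cite{GPOC} instead penalizes violations of the viscosity inequalities. Its tests are randomly sampled paraboloids, and a proximal network predicts where each of them touches the critic.

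This paper concerns the main theorem on that method, \cite[Thm.~3.4]{GPOC}. The theorem says that, if the training errors tend to zero, then each uniform limit of the critics takes the prescribed boundary values and satisfies the viscosity inequalities on almost every sampled test. The only earlier proof known to us is that of \cite[App.~B]{GPOC}. Starting from convergent critics, it extracts a subsequence along which the violations converge almost everywhere, a second along which the policy gaps do, and a third, depending on the test, along which the predicted contacts converge. A lemma on approximate minimizers identifies the limit points as exact contacts, and the two inequalities are then passed to the limit.

Our proof omits all of these steps. We write down a function $D\ge0$ of the test that vanishes exactly when the limit critic has a contact of the required kind. Because $D$ is a minimum over all candidate contacts, any prediction of the proximal network gives an upper bound for it, whether or not the predictions converge. One integration then shows that $D=0$.

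The passage to the limit at contact points used in \cite{GPOC} is the classical stability argument for viscosity solutions, as in Crandall, Evans, and Lions \cite{CEL} and Barles and Souganidis \cite{BS}. From \cite{GPOC} we retain the splitting of the HJB operator into a policy term and a gap, the comparison of the training law with a fixed covering law, and the argument for the boundary values. The function $D$ combines two familiar devices. Replacing the constraint of being a minimizer by the excess over the minimum value is the value-function reformulation of bilevel programming, due to Outrata \cite{Out} and developed by Ye and Zhu \cite{YZ}. Encoding an alternative by a minimum of two quantities is standard, for instance in viscosity boundary conditions \cite[sect.~7]{CIL}. No result from these works is needed in the proof.

Section~\ref{sec:formulation} fixes the equation and the tests. Section~\ref{sec:method} defines the losses, and then states and proves the theorem. The appendix records a consequence for tests with several contacts.

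%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem Formulation and Background}\label{sec:formulation}
The setting is that of \cite[sect.~2]{GPOC}. We write $[s]_+:=\max\{s,0\}$, and denote the symmetric and the symmetric positive definite $n\times n$ matrices by $\mathbb S(n)$ and $\mathbb S_{++}(n)$. We use the elementary fact that the minimum of a jointly continuous function over a fixed compact set is attained and is continuous in the remaining variables.

\subsection{The HJB operator}
The data are a drift $f$, a diffusion matrix $\Sigma$, a running cost $\ell$, an exit cost $g$, and a discount rate $\beta\ge0$.

\begin{assumption}\label{as:data}
The domain $\Omega\subset\R^n$ is nonempty, bounded, and open, and the control set $U\subset\R^m$ is nonempty and compact. The maps $f,\Sigma,\ell$ are continuous on $\overline\Omega\times U$, and $g\in C(\partial\Omega)$.
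\end{assumption}

The HJB Dirichlet problem is $F(x,V,\nabla V,\nabla^2V)=0$ in $\Omega$ with $V=g$ on $\partial\Omega$, where
\begin{equation}\label{eq:F}
\begin{aligned}
F(x,r,p,A)&:=\beta r-\min_{c\in U}H(x,p,A;c),\\
H(x,p,A;c)&:=\ell(x,c)+p^\top f(x,c)+\tfrac12\tr\big(\Sigma(x,c)\Sigma(x,c)^\top A\big).
\end{aligned}
\end{equation}
By the fact just recalled, $F$ is continuous on $\overline\Omega\times\R\times\R^n\times\mathbb S(n)$.

\subsection{Envelope contacts and their jets}
A \emph{test} is a pair $q=(x,M)\in\overline\Omega\times\mathbb S_{++}(n)$, consisting of an anchor and a curvature. A sign $b\in\{-1,+1\}$ selects the inf-envelope ($b=-1$) or the sup-envelope ($b=+1$).

\begin{definition}\label{def:contact}
For $W\in C(\overline\Omega)$ and $\zeta\in\overline\Omega$, set
\[
\Phi_W^b(q,\zeta):=\tfrac12(x-\zeta)^\top M(x-\zeta)-bW(\zeta),
\qquad
e_W^b(q,\zeta):=\Phi_W^b(q,\zeta)-\min_{z\in\overline\Omega}\Phi_W^b(q,z).
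\]
The point $\zeta$ is a \emph{$b$-contact} of $W$ at $q$ if $e_W^b(q,\zeta)=0$, and it is \emph{$\delta$-optimal} if $e_W^b(q,\zeta)\le\delta$. The \emph{jet} of the test at $\zeta$ is the pair $j^b(q,\zeta):=\big(bM(\zeta-x),\,bM\big)$.
\end{definition}

Thus the $(-1)$-contacts minimize $W(\zeta)+\frac12(x-\zeta)^\top M(x-\zeta)$ over $\overline\Omega$, and the $(+1)$-contacts maximize $W(\zeta)-\frac12(x-\zeta)^\top M(x-\zeta)$. At a contact in $\Omega$, the supersolution inequality ($b=-1$) and the subsolution inequality ($b=+1$) both read
\begin{equation}\label{eq:visc}
b\,F\big(\zeta,W(\zeta),j^b(q,\zeta)\big)\le0 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Methodology}\label{sec:method}
At iteration $k$, V-GAC has a critic $V_k\in C(\overline\Omega)$, a measurable feedback $\bar\pi_k:\overline\Omega\to U$, and a measurable proximal map $(q,b)\mapsto P_k(q,b)\in\overline\Omega$. The way in which they are parameterized and updated plays no role.

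\subsection{Sampling and training objectives}
The tests are drawn as follows.

\begin{assumption}\label{as:sampling}
At iteration $k$, the anchor $x$ has law $(1-\rho)\nu_{\mathrm{on},k}+\rho\,\nu_{\mathrm{cov}}$. Here $\rho\in(0,1]$ is fixed, $\nu_{\mathrm{on},k}$ and $\nu_{\mathrm{cov}}$ are probability measures on $\overline\Omega$, and $\supp\nu_{\mathrm{cov}}=\overline\Omega$. Independently of $x$ and of each other, $M_1,\dots,M_K$ are drawn from a fixed law $\nu_{\mathcal M}$ on $\mathbb S_{++}(n)$.
\end{assumption}

We write $\E_k$ for expectation over this draw and put $\mu:=\nu_{\mathrm{cov}}\otimes\nu_{\mathcal M}$, so that $\supp\mu=\overline\Omega\times\supp\nu_{\mathcal M}$.

Given $q$ and $b$, let $\zeta=P_k(q,b)$ and $j=j^b(q,\zeta)$. If $\zeta\in\Omega$, the \emph{violation} and the \emph{policy gap} are
\begin{equation}\label{eq:vgap}
\begin{aligned}
v_k^b(q)&:=b\,\big(\beta V_k(\zeta)-H(\zeta,j;\bar\pi_k(\zeta))\big),\\
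\gap_k^b(q)&:=H(\zeta,j;\bar\pi_k(\zeta))-\min_{c\in U}H(\zeta,j;c)\ \ge\ 0 .
\end{aligned}
\end{equation}
If $\zeta\in\partial\Omega$, both are defined to be zero. The expected viscosity loss is
\begin{equation}\label{eq:L}
L_k:=\E_k\sum_{b=\pm1}\Big[\max_{1\le i\le K}v_k^b(x,M_i)\Big]_+^2 .
\end{equation}
In \cite{GPOC}, the quantities $v_k^{-1}$, $v_k^{+1}$, and $L_k$ are denoted by $g_{\mathrm{super}}$, $g_{\mathrm{sub}}$, and $\E_{\mathcal M}[L_{\mathrm{Visc}}(\theta_k,\psi_k)]$.

The jet-alignment loss $L_{\mathrm{jet},k}$ is the expectation, at $q=(x,M_1)$, of $H(\zeta,j;\bar\pi_k(\zeta))$ summed over the signs $b$ for which $\zeta\in\Omega$. Its baseline $L^\star_{\mathrm{jet},k}$ is defined in the same way from $\min_{c\in U}H(\zeta,j;c)$. By linearity, their difference, whenever it is defined, is
\begin{equation}\label{eq:jet}
L_{\mathrm{jet},k}-L^\star_{\mathrm{jet},k}=\E_k\sum_{b=\pm1}\gap_k^b(x,M_1).
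\end{equation}

\subsection{Consistency of critic limits}
The remaining hypotheses concern the accuracy of the proximal map, the feedback, and the boundary values.

\begin{assumption}\label{as:limit}
There are numbers $\delta_k\to0$ and $\varepsilon_k\to0$ such that:
\begin{enumerate}
\item[(i)] $e^b_{V_k}\big(q,P_k(q,b)\big)\le\delta_k$ for all $q$ and $b$;
\item[(ii)] $L_{\mathrm{jet},k}-L^\star_{\mathrm{jet},k}\le\varepsilon_k$;
\item[(iii)] either all $V_k$ equal $g$ on $\partial\Omega$, or $\|V_k-g\|_{L^2(\nu_\Gamma)}\to0$ for a probability measure $\nu_\Gamma$ with support $\partial\Omega$.
\end{enumerate}
\end{assumption}

The following statement contains \cite[Thm.~3.4]{GPOC}; the hypotheses are compared in Remark~\ref{rem:strength}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}, \ref{as:sampling}, and~\ref{as:limit} hold, let $L_k\to0$, and let $V$ be the uniform limit of a subsequence of $(V_k)$. Then $V\in C(\overline\Omega)$ and $V=g$ on $\partial\Omega$. At every $(x,M)\in\supp\mu$, and hence at $\mu$-a.e.\ $(x,M)$, the function $V$ has a $(-1)$-contact $\zeta^-$ and a $(+1)$-contact $\zeta^+$ such that
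\begin{align*}
F\big(\zeta^-,V(\zeta^-),M(x-\zeta^-),-M\big)&\ge0\quad\text{if }\zeta^-\in\Omega,\\
F\big(\zeta^+,V(\zeta^+),-M(x-\zeta^+),M\big)&\le0\quad\text{if }\zeta^+\in\Omega.
\end{align*}
\end{theorem}

\begin{proof}
Limits are taken along the given subsequence, so $\eta_k:=\sup_{\overline\Omega}|V-V_k|\to0$ and $V$ is continuous. Fix $b$ and define the \emph{defect}
\begin{equation}\label{eq:D}
D(q):=\min_{\zeta\in\overline\Omega}
\Big(e_V^b(q,\zeta)+\min\Big\{\dist(\zeta,\partial\Omega),\
\big[bF\big(\zeta,V(\zeta),j^b(q,\zeta)\big)\big]_+\Big\}\Big).
\end{equation}
Both summands are nonnegative and continuous in $(q,\zeta)$. Hence $D$ is nonnegative and continuous, and $D(q)=0$ exactly when some $b$-contact of $V$ at $q$ lies on $\partial\Omega$ or satisfies \eqref{eq:visc}. We must show that $D=0$ on $\supp\mu$.

Insert $\zeta=P_k(q,b)$ in \eqref{eq:D}. The first summand is at most $\delta_k+2\eta_k$, since $|\Phi_V^b-\Phi_{V_k}^b|\le\eta_k$. The second vanishes if $\zeta\in\partial\Omega$, while for $\zeta\in\Omega$ the definitions \eqref{eq:F} and \eqref{eq:vgap} give
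\[
bF\big(\zeta,V(\zeta),j^b(q,\zeta)\big)=b\beta\,(V-V_k)(\zeta)+v_k^b(q)+b\gap_k^b(q).
\]
In both cases,
\begin{equation}\label{eq:pointwise}
D(q)\le\delta_k+(2+\beta)\eta_k+[v_k^b(q)]_++\gap_k^b(q).
\end{equation}
Take expectations at $q=(x,M_1)$, whose law is at least $\rho\mu$. The third term contributes at most $\sqrt{L_k}$ by \eqref{eq:L} and Cauchy--Schwarz, and the fourth at most $\varepsilon_k$ by \eqref{eq:jet}. Thus
\begin{equation}\label{eq:key}
\rho\int D\,d\mu\ \le\ \delta_k+(2+\beta)\eta_k+\sqrt{L_k}+\varepsilon_k\ \longrightarrow\ 0 .
\end{equation}
The left side does not depend on $k$, so it is zero. Being continuous and nonnegative, $D$ vanishes on $\supp\mu$.

Finally, the first case of Assumption~\ref{as:limit}(iii) gives $V=g$ on $\partial\Omega$ at once. In the second, $\|V-g\|_{L^2(\nu_\Gamma)}\le\eta_k+\|V_k-g\|_{L^2(\nu_\Gamma)}\to0$, so the continuous function $V-g$ vanishes on $\supp\nu_\Gamma=\partial\Omega$.
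\end{proof}

\begin{remark}\label{rem:strength}
Every hypothesis above is a hypothesis of \cite[Thm.~3.4]{GPOC}. In the numbering of that paper, our conditions on the data follow from its setting and its Assumptions 2.1(ii) and 2.6. Our sampling condition is its Assumption 2.11 together with the mixing law of its subsection 3.2, with $\rho=\rho_{\mathrm{cover}}$. Our accuracy conditions are its Assumption 3.3(i), (iii), and (iv).

The other hypotheses made there are not needed once a limit $V$ is given. Positive discount or uniform ellipticity, and regularity of the boundary, serve to make the Dirichlet problem well posed. Equiboundedness and equicontinuity of the critics ensure, by Arzel\`a--Ascoli, that limits exist.
\end{remark}

\begin{remark}\label{rem:nonuniform}
Uniformity in $q$ in Assumption~\ref{as:limit}(i) is inessential. Suppose only that $d_k(q):=e^b_{V_k}(q,P_k(q,b))$ tends to zero $\mu$-a.e., or in $\mu$-measure. Then \eqref{eq:pointwise} holds with $d_k(q)$ in place of $\delta_k$. Truncating at $1$ and integrating against $\mu$ gives
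\[
\int\min\{D,1\}\,d\mu\le\int\min\{d_k,1\}\,d\mu+(2+\beta)\eta_k+\frac{\sqrt{L_k}+\varepsilon_k}{\rho}.
\]
The right side tends to zero by bounded convergence, and the conclusion is unchanged.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Concluding Remarks}
Sampled viscosity consistency reduces to the single estimate \eqref{eq:key}. The inequality in \eqref{eq:key} holds for any continuous $V$, so it also applies at a finite iteration: taking $V=V_k$ shows that the $\mu$-mean defect of the $k$th critic is at most $(\delta_k+\sqrt{L_k}+\varepsilon_k)/\rho$. As in \cite{GPOC}, these statements concern the sampled envelope tests only. They do not assert that a limit is a viscosity solution with respect to all $C^2$ test functions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix
\section{Tests with several contacts}
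This appendix is not used in the proof of Theorem~\ref{thm:main}. That theorem provides one suitable contact for each test and sign. Since it holds at every point of $\supp\mu$, we can reach the other contacts by the standard device of adding a quadratic to make a touching point strict (cf.\ \cite{CEL,CIL}).

\begin{corollary}
Let $V$ be as in Theorem~\ref{thm:main}. Let $x\in\Omega$, and suppose that $sM\in\supp\nu_{\mathcal M}$ for all $s>1$ close to $1$. Then every $b$-contact $\zeta\in\Omega$ of $V$ at $q=(x,M)$ satisfies \eqref{eq:visc} with $W=V$.
\end{corollary}

\begin{proof}
Put $q_s:=\big(\zeta+(x-\zeta)/s,\ sM\big)$, which lies in $\supp\mu$ for $s>1$ close to $1$. Expanding the quadratics about $\zeta$ gives, for $z\in\overline\Omega$,
\[
\Phi_V^b(q_s,z)-\Phi_V^b(q_s,\zeta)=e_V^b(q,z)+\tfrac{s-1}{2}\,(z-\zeta)^\top M(z-\zeta).
\]
Hence $\zeta$ is the only $b$-contact at $q_s$, and Theorem~\ref{thm:main} yields $bF\big(\zeta,V(\zeta),bM(\zeta-x),bsM\big)\le0$. Let $s\downarrow1$.
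\end{proof}

For the randomly rotated log-uniform curvatures of \cite[eq.~(3.4)]{GPOC}, the support of $\nu_{\mathcal M}$ is $\{M:\alpha_{\min}I\preceq M\preceq\alpha_{\max}I\}$. The corollary then applies whenever $\alpha_{\min}I\preceq M\prec\alpha_{\max}I$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
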